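# Learning from Conditional Distributions: Polynomial Duals Are Optimal for Every Convex Lipschitz Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from conditional distributions, a convex loss is applied to a conditional expectation that is seen only through $M$ samples at each of $N$ inputs. We determine how large $M$ must be, for each convex Lipschitz loss separately and over all algorithms, up to logarithmic factors in the sample size and the accuracy. The answer is given by the *dual degree* $\deg(\epsilon)$, the least degree of a bounded polynomial that is an $\epsilon$-subgradient of the loss at every point. With polynomially many inputs, about $\deg(\epsilon)^2$ samples per input are necessary and sufficient for excess risk $\epsilon$. With unlimited inputs the number is about $\deg(\epsilon)$. The least total $NM$ is about $\deg(\epsilon)^2/\epsilon^2$.

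The main step is a converse to the Fenchel dual approach. From any learner that succeeds on a one-dimensional class, we extract a polynomial dual function with which stochastic gradient descent succeeds in every dimension. We also show that minimizing the risk can be strictly easier than evaluating it, and find the exact exponential rate in $M$ for analytic strongly convex losses.

## 1 Introduction

We study the problem posed by Dai, He, Pan, Boots and Song (2017):

$$
\min_{f\in\mathcal F}\; L(f)=\mathbb E_{x,y}\Big[\ell_y\big(\mathbb E_{z|x}[f(z,x)]\big)\Big]. \tag{1}
$$

Here $\ell_y$ is convex and $\mathcal F$ is a convex subset of a reproducing kernel Hilbert space (RKHS). The learner receives $N$ labeled inputs and $M$ samples from each conditional distribution $p(z|x_i)$. In many tasks $M$ is the scarce resource.

- **Learning with invariance.** The variable $z$ is a random transformation of $x$, and $M$ is the number of virtual samples per data point.
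- **Policy evaluation.** The inner expectation is a Bellman residual, and $M$ is the number of successors drawn from one state.
- **Learning from noisy inputs.** The variable $z$ is a noisy measurement of $x$, and $M$ is the number of repeated measurements.

**Challenges.** The required $M$ depends strongly on the loss. Two samples suffice for the square loss (Baird, 1995), while sample averaging uses $1/\epsilon^2$ for the hinge loss. A general answer faces two difficulties. (*i*) A learner need not estimate the risk, so lower bounds for estimating nested expectations do not apply. They can in fact give the wrong exponent. (*ii*) A learner need not estimate gradients either, so lower bounds for biased gradient oracles do not apply.

**Related work.** Dai et al. (2017) use Fenchel duality to remove the nested expectation. Their method needs one sample per input, and its error includes an approximation term for the dual function class. Ruszczyński and Yang (2024) and Smith and Ruszczyński (2026) also use one sample, given a correct model of the conditional expectation. We assume no such model.

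In the model-free setting, Hu, Chen and He (2020) analyze sample averaging. Hu, Zhang, Chen and He (2020) obtain total sample size $O(\epsilon^{-4})$ for convex problems with Lipschitz losses and $O(\epsilon^{-3})$ with smooth losses. Their lower bounds are for a biased oracle. Extrapolation reduces the bias under higher smoothness (He and Kasiviswanathan, 2023). Multilevel methods reduce the average batch size, but occasionally draw large batches (Hu, Chen and He, 2021). Cesa-Bianchi et al. (2010) handle analytic losses with a random, unbounded number of samples, and show that one sample is insufficient in general. To our knowledge, no earlier work characterizes the necessary $M$ for a general convex loss.

Several of our tools are borrowed. Estimating a polynomial approximation of the gradient from independent noisy copies appears in local privacy (Zheng et al., 2017; Wang et al., 2019). Polynomial approximation governs functional estimation (Lepski et al., 1999; Cai and Low, 2011). The scale $\min\{M,\sqrt{M\log N}\}$ is known from binomial mixtures (Tian et al., 2017; Vinayak et al., 2019), and the latter paper contains a close relative of our Lemma 1. Turning a two-point lower bound into a statistic by duality follows Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).

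**Our approach and contribution.** We take the dual function to be a fixed polynomial of the conditional mean, and measure its quality by the Fenchel–Young gap. This gives a one-pass algorithm (Theorem 1). Our main result is the converse (Theorem 2): whenever any learner succeeds, a good polynomial dual of low degree exists. It requires no regularity of the loss beyond convexity and Lipschitz continuity.

Together, the theorems give the following optimal orders, up to logarithmic factors. The last column is for the same $M$ at every input.

| Loss | $M$, unlimited $N$ | $M$, polynomial $N$ | Total $NM$ |
|---|---|---|---|
| General | $1+\deg(\epsilon)$ | $1+\deg(\epsilon)^2$ | $(1+\deg(\epsilon)^2)/\epsilon^2$ |
| Hinge, absolute | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| Squared hinge | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-3}$ |
| $(v^2+\lvert v\rvert^3)/5$ | $\epsilon^{-1/4}$ | $\epsilon^{-1/2}$ | $\epsilon^{-5/2}$ |
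| Square, logistic | $1$ | $1$ | $\epsilon^{-2}$ |

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants. Constants in $c_\ell$ and $\asymp$ may depend on the loss.

**Sampling model.** Each $\ell_y:[-1,1]\to\mathbb R$ is convex and $1$-Lipschitz, and depends measurably on $y$. We write $f(z,x)=\langle f,\psi(z,x)\rangle$, where $\psi$ maps into a separable Hilbert space.

**Assumption 1.** *The set $\mathcal F$ is closed and convex, $|f(z,x)|\le1$ for all $f\in\mathcal F$, and $\operatorname{diam}(\mathcal F)\cdot\sup\|\psi\|\le2$.*

The unit ball of an RKHS with kernel bounded by one is an example. The learner sees i.i.d. pairs $(x_i,y_i)$, $i\le N$, each with independent draws $z_{i1},\dots,z_{iM}\sim p(z|x_i)$. It outputs $\hat f\in\mathcal F$. Define

$$
R(N,M)=\sup_{\psi,\mathcal F}\ \inf_{\hat f}\ \sup_{p(x,y),\,p(z|x)}\Big(\mathbb E L(\hat f)-\inf_{\mathcal F}L\Big),\qquad R(\infty,M)=\inf_N R(N,M).
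$$

The first supremum is over all sample spaces, feature maps and classes satisfying Assumption 1.

**Fenchel–Young gap and dual degree.** For a single loss $\ell$ with conjugate $\ell^*$, let

$$
\Gamma(v,u)=\ell(v)+\ell^*(u)-uv=\max_{|w|\le1}\{\ell(v)-\ell(w)-u(v-w)\}.
$$

This is convex in $u$, and is at most $\epsilon$ exactly when $u$ is an $\epsilon$-subgradient at $v$. Define

$$
D_k=\min_q\ \max_{|v|\le1}\Gamma(v,q(v)),\qquad \deg(\epsilon)=\min\{k:D_k\le\epsilon\}, \tag{2}
$$

where $q$ ranges over polynomials of degree at most $k$ with $|q|\le2$ on $[-1,1]$. Finding $q$ is a convex problem in $k+1$ variables that involves no data. For a family $\{\ell_y\}$, we take the supremum of $D_k$ over $y$.

**Polynomial approximation.** Let $T_j$ be the Chebyshev polynomials. Let $E_k(g)$ be the best uniform error in approximating $g$ on $[-1,1]$ by a polynomial of degree at most $k$. For $s\ge0$, define the ellipse

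$$
\mathcal E_s=\{\zeta\in\mathbb C:\ |1-\zeta|+|1+\zeta|\le2\cosh s\}.
$$

We use the following classical facts (Timan, 1963; DeVore and Lorentz, 1993).

- **(P1)** If $p$ has degree at most $k$ and $|p|\le1$ on $[-1,1]$, then $|p'(v)|\le k^2$ (Markov) and $|p'(v)|\le k/\sqrt{1-v^2}$ (Bernstein) on that interval. Also, $|p|\le e^{ks}$ on $\mathcal E_s$.
- **(P2)** A polynomial bounded by $B$ on $\mathcal E_s$ has $j$-th Chebyshev coefficient at most $2Be^{-js}$ in absolute value.
- **(P3)** The Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $k$. On $[-\pi,\pi]$ it has integral one and second moment at most $C/(k+1)^2$. Also, $E_{k+1}(g)\le CE_k(g')/(k+1)$.
- **(P4)** We have $E_k(|v|)\asymp k^{-1}$ and $E_k(|v|^3)\asymp k^{-3}$. For analytic $g$, $\limsup_k E_k(g)^{1/k}=1/\rho(g)$, where $\rho(g)$ is the supremum of $e^s$ such that $g$ extends analytically to $\mathcal E_s$.

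## 3 Polynomial Dual Framework

### 3.1 Sample-Efficient Algorithm

Let $q(v)=\sum_{j\le k}c_jv^j$ and $m\ge k$. With $e_j$ the elementary symmetric polynomials, the U-statistic of $q$ is

$$
U_q(a_1,\dots,a_m)=\sum_{j\le k}c_j\,e_j(a_1,\dots,a_m)\Big/\binom mj .
$$

It can be computed in $O((k+1)m)$ arithmetic operations.

**Lemma 1.** *Let $|q|\le2$ on $[-1,1]$, let $m\ge\max\{k,1\}$, and let $a_1,\dots,a_m\in[-1,1]$ be i.i.d. with mean $v$. Then $\mathbb EU_q=q(v)$ and $\mathbb EU_q^2\le4e^{30k^2/m}$.*

We insert this estimate into the primal step of the Embedding-SGD algorithm of Dai et al.

> **Algorithm 1: Polynomial-Dual SGD**
>
> **Input:** polynomials $q_y$ of degree at most $k<M$, step size $\gamma$, and $f_1\in\mathcal F$.
>
> For $i=1,\dots,N$:
> 1. $u_i=U_{q_{y_i}}\big(f_i(z_{i1},x_i),\dots,f_i(z_{i,M-1},x_i)\big)$.
> 2. $f_{i+1}=\Pi_{\mathcal F}\big(f_i-\gamma u_i\psi(z_{iM},x_i)\big)$.
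>
> **Output:** $\bar f=\frac1N\sum_{i\le N}f_i$.

**Theorem 1.** *For all $N\ge1$ and $0\le k<M$, Algorithm 1 gives*

$$
R(N,M)\le D_k+\frac{4e^{30k^2/M}}{\sqrt N}.
$$

The proofs are in Appendix A.

### 3.2 From Learners to Dual Functions

**Theorem 2 (main theorem).** *Let $0<\epsilon\le1/4$ and suppose $R(N,M)<\epsilon$. Then:*

*(a) there is $k\le\min\{3M,\ C\sqrt{M\log(N/\epsilon)}\}$ with $D_k\le C\epsilon\log^5(1/\epsilon)$;*

*(b) $D_{M-1}\le CM^4\epsilon\log(1/\epsilon)$.*

The constants do not depend on the loss. Part (b) loses nothing in the degree, which matters when the risk is exponentially small in $M$.

The proof uses the learner only on the one-dimensional class

$$
z=(z^1,z^2)\in\{\pm1\}^2,\qquad f_t(z,x)=(1-t)z^1+tz^2,\qquad t\in[0,1], \tag{3}
$$

with $x\in[0,1]$ and a constant label. This class satisfies Assumption 1. We may therefore work with one loss $\ell=\ell_y$ at a time.

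Call $Q:[-1,1]^2\to\mathbb R$ an *$\epsilon$-comparison function* if $Q(v,w)=-Q(w,v)$ and

$$
\ell\Big(\frac{v+w}2\Big)-\ell(v)-\epsilon\ \le\ Q(v,w)\ \le\ \ell(w)-\ell\Big(\frac{v+w}2\Big)+\epsilon . \tag{4}
$$

The interval in (4) widens with the curvature of $\ell$. A comparison function can thus exist when accurate estimates of the loss do not.

**Lemma 2.** *For $v,w\in[-1,1]$, let $p_{v,w}$ be a distribution on $\{\pm1\}^2$ with mean $(v,w)$, such that swapping coordinates turns $p_{v,w}$ into $p_{w,v}$. If $R(N,M)<\epsilon$, there is a statistic $\varphi$ of $M$ samples, with $|\varphi|\le N$, whose mean $Q(v,w)$ under $p_{v,w}^{\otimes M}$ is an $\epsilon$-comparison function.*

**Proposition 1.** *Let $0<\epsilon\le1/2$ and $n\ge1$. If $\ell$ has an $\epsilon$-comparison function that is a polynomial of degree at most $n$ in each variable, then $D_{3n}\le C\epsilon\log^5(n/\epsilon)$.*

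The natural candidate for the dual function is $2\partial_wQ(v,v)$. Applying Markov's inequality to it directly loses a power of $n$, which would destroy every polynomial rate. We avoid this in three steps:

1. On short intervals, $Q$ is close to a polynomial of logarithmic degree. The candidate is therefore an approximate subgradient against nearby points.
2. A small affine contraction makes it an approximate subgradient against all points.
3. Because the contractions are affine, a polynomial partition of unity combines them at a cost of only $n$ in the degree.

The proofs are in Appendices B and C.

### 3.3 Sample Complexity

Let $\mathrm{SC}(\epsilon)=\min\{NM:R(N,M)\le\epsilon\}$ and $\epsilon'=C\epsilon\log^5(1/\epsilon)$.

**Corollary 1.** *Let $0<\epsilon\le1/8$.*

*(a) If $R(N,M)\le\epsilon$, then Algorithm 1 attains excess risk $\epsilon'$ with $O(\epsilon^{-2})$ inputs and $O(M\log(N/\epsilon))$ samples per input. If $N\ge\epsilon^{-3}$, it also attains $\epsilon'$ with $N$ inputs and $O(M)$ samples per input.*

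*(b) If some $\ell_y$ is nonconstant, then*

$$
\frac{c_\ell}{\epsilon^2}\Big(1+\frac{\deg(\epsilon')^2}{\log(1/\epsilon)}\Big)\ \le\ \mathrm{SC}(\epsilon)\ \le\ \frac{C}{\epsilon^2}\big(1+\deg(\epsilon/2)^2\big).
$$

**Remark.** Consider an adaptive method that visits at most $N$ inputs and draws at most $M$ samples at each. It can be simulated in our model, so Theorem 2 applies. Thus every method with a polynomial budget, including a multilevel method, must sometimes draw a batch of size $\Omega(\deg(\epsilon')^2/\log(1/\epsilon))$. Its average batch may be smaller.

The factor $\log^5(1/\epsilon)$ cannot be replaced by a constant, even if the degree may be an arbitrary function of $M$.

**Proposition 2.** *For every even $M$ and every $k$, there is a loss with $D_k>\frac M{10}R(\infty,M)$.*

Both results are proved in Appendix D.

## 4 Applications

### 4.1 Standard Losses

The table in Section 1 follows from the next proposition, which is proved in Appendix E.

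**Proposition 3.** *As $k\to\infty$:*

1. *If $\ell$ has a kink in $(-1,1)$, then $D_k\asymp k^{-1}$.*
2. *If $\ell(v)=\max\{v,0\}^2/2$, then $D_k\asymp k^{-2}$.*
3. *If $\ell(v)=(v^2+|v|^3)/5$, then $D_k\asymp k^{-4}$.*
4. *If $\ell$ is analytic and $\ell''>0$ on $[-1,1]$, then*
$$
\limsup_{M}R(\infty,M)^{1/M}=\limsup_kD_k^{1/k}=\rho(\ell)^{-2}.
$$

For example, the logistic loss $\beta^{-1}\log(1+e^{-\beta v})$ has $\rho=\pi/\beta+\sqrt{1+\pi^2/\beta^2}$. For fixed $\beta$, invariant logistic regression can be solved with $O(\epsilon^{-2})$ data points and $O(\log^2(1/\epsilon))$ virtual samples for each.

**Remark (learning versus evaluation).** However large $N$ is, no method can always estimate $L(f)$, for a given $f$, with expected error below $E_M(\ell)$. This is the classical moment-matching bound (Lepski et al., 1999). There are two laws for the conditional mean that share $M$ moments and whose expected losses differ by $2E_M(\ell)$, and $M$ binary samples per input cannot distinguish them.

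In case 3, evaluation therefore has error $\Omega(M^{-3})$, while the optimal excess risk is $M^{-4}$ up to logarithms. In case 4, the exponential rate for learning is twice that of $E_M(\ell)$. The gain comes from the familiar fact that strong convexity squares gradient errors. Theorem 2 shows that nothing more can be gained.

### 4.2 Policy Evaluation

Minimizing a convex loss of the Bellman residual over a bounded convex class of value functions is an instance of (1), after scaling. The class (3) also arises this way. Take zero rewards, start states $x$ of value zero, and successors $z$ of discounted value $f_t(z)$. Both theorems therefore apply.

**Corollary 2.** *For a single loss, $R(\infty,M)=0$ if and only if $\ell$ is a polynomial of degree at most $M$.*

*Proof.* By Theorems 1 and 2(b), $R(\infty,M)=0$ if and only if $D_{M-1}=0$. The latter says that $\ell'$ is a polynomial of degree at most $M-1$. ∎

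The double sampling problem is the quadratic case. For the absolute Bellman residual, the corresponding requirement is about $1/\epsilon$ successors per state, even with unlimited states.

**Remark.** Our hard instances have finitely many inputs in $[0,1]$, so $p(z|x)$ can be taken continuous in $x$. Continuity alone therefore does not reduce $M$. This is consistent with Dai et al. (2017), whose one-sample guarantee also needs a small dual approximation error.

## 5 Conclusion

For every convex Lipschitz loss, the dual degree determines how many conditional samples problem (1) requires, up to logarithmic factors. Stochastic gradient descent with a polynomial dual function attains this bound.

The results concern scalar predictions and learners that output a member of $\mathcal F$. The lower bounds are worst-case over convex classes and conditional distributions. The best logarithmic factor in Theorem 2 and the extension to vector-valued predictions remain open.

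# Appendix

## A Convergence Analysis for Polynomial-Dual SGD

**Lemma 3.** *Let $p$ have degree at most $k$, with $|p|\le1$ on $[-1,1]$. Let $v\in[-1,1]$, $\sigma=\sqrt{1-v^2}$ and $\tau>0$. Then $|p(v+t)|\le e^{2k\tau}$ for all complex $t$ with $|t|\le\tau\sigma+\tau^2$.*

*Proof.* For $a>0$ we have $|a\pm t|\le a\pm\operatorname{Re}t+|t|^2/(2a)$. Apply this with $a=1\pm v$. Together with the triangle inequality, it gives

$$
\tfrac12\big(|1-v-t|+|1+v+t|\big)\le1+\min\{|t|^2/(2\sigma^2),\ |t|\}\le1+2\tau^2 .
$$

For the last step, use the first term if $\sigma\ge\tau$ and the second otherwise. Since $1+2\tau^2\le\cosh2\tau$, we have $v+t\in\mathcal E_{2\tau}$. Now apply (P1). ∎

**Proof of Lemma 1.** A symmetric function that is affine in each argument is determined by its diagonal. Hence

$$
U_q=\sum_{j\le k}\frac{q^{(j)}(v)}{j!}\,\frac{e_j(a_1-v,\dots,a_m-v)}{\binom mj}.
$$

This is the Hoeffding decomposition. Its terms are orthogonal, and those with $j\ge1$ have mean zero. Since $\operatorname{Var}(a_1)\le\sigma^2=1-v^2$,

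$$
\mathbb EU_q^2\le\sum_{j\le k}\Big(\frac{q^{(j)}(v)\sigma^j}{j!}\Big)^2\Big/\binom mj .
$$

For $j\ge1$, Cauchy's estimate and Lemma 3 with $\tau=j/(2k)$ give $|q^{(j)}(v)|\sigma^j/j!\le2(2ek/j)^j$. Using $\binom mj\ge(m/j)^j$ and $j^j\ge j!$, the $j$-th term is at most $4(4e^2k^2/m)^j/j!$. This also holds for $j=0$. Sum over $j$ and use $4e^2<30$. ∎

**Proof of Theorem 1.** Fix $\delta>0$. Choose $q_y$ as the first member of a countable dense set of admissible polynomials whose gap for $\ell_y$ is at most $D_k+\delta$. This choice is measurable in $y$.

Let $\mu(x)=\mathbb E_{z|x}\psi(z,x)$, $v_i=\langle f_i,\mu(x_i)\rangle$ and $g_i=u_i\psi(z_{iM},x_i)$. Given the past and $(x_i,y_i)$, the mean of $g_i$ is $q_{y_i}(v_i)\mu(x_i)$. By the definition of $\Gamma$, every $f\in\mathcal F$ satisfies

$$
\mathbb E[L(f_i)-L(f)]\le D_k+\delta+\mathbb E\langle g_i,f_i-f\rangle .
$$

Lemma 1 gives $\mathbb E\|g_i\|^2\le G^2$ with $G=2e^{30k^2/M}\sup\|\psi\|$. For $M=1$ this is immediate, since $q_y$ is constant. Let $\Delta=\operatorname{diam}(\mathcal F)$. Nonexpansiveness of the projection gives the standard bound

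$$
\sum_i\langle g_i,f_i-f\rangle\le\frac{\Delta^2}{2\gamma}+\frac\gamma2\sum_i\|g_i\|^2 .
$$

Take $\gamma=\Delta/(G\sqrt N)$. By convexity, $\mathbb EL(\bar f)-L(f)\le D_k+\delta+\Delta G/\sqrt N$. Use Assumption 1 and let $\delta\to0$. ∎

**Lemma 4.** *Always $D_k\le C/(k+1)$. If $\ell'$ is $\beta$-Lipschitz, then $D_k\le C\beta/(k+1)^2$.*

*Proof.* Let $\ell'$ be a monotone choice of subgradient with $|\ell'|\le1$. Then

$$
\Gamma(v,\ell'(w))=\ell(v)-\ell(w)-\ell'(w)(v-w).
$$

This is at most $2|v-w|$, and at most $\beta(v-w)^2/2$ in the smooth case. Define $q(\cos\theta)$ as the convolution of $\ell'(\cos\theta)$ with the Jackson kernel. Convexity of $\Gamma$ in its second argument and (P3) give both bounds. ∎

## B From Comparison Functions to Dual Functions

### B.1 Differentiating a comparison function

**Lemma 5.** *Let $0<b\le2$, $0<\epsilon\le1$ and $K\ge1$. Let $h:[0,b]\to\mathbb R$ be convex and $1$-Lipschitz with $h(0)=0$. Suppose a polynomial $G$ of degree at most $K$ has $G(0)=0$ and*

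$$
h(t/2)-\epsilon\le G(t)\le h(t)-h(t/2)+\epsilon\qquad(0\le t\le b).
$$

*Then $u=2G'(0)$ satisfies*

$$
|u|\le\tfrac43+22K^2\epsilon/b,\qquad h(t)\ge ut-CK^4\epsilon\log(2/\epsilon)\quad(0\le t\le b).
$$

*Proof.* The polynomial $H(t)=2G(t)/t$ satisfies $H(0)=u$ and $|H(t)|\le1+2\epsilon/t$. Let $\|H\|$ be its maximum modulus on $[0,b]$, and let $a=b/(8K^2)$. By Markov's inequality, $H$ varies by at most $\|H\|/4$ on $[0,a]$. Hence $\|H\|\le1+2\epsilon/a+\|H\|/4$, which gives the first claim.

For the second claim, put $\phi(t)=h(t)-ut$. Let its minimum be $-A$, attained at $b'$. We may assume $A>0$. On $[0,b']$, the convex function $\phi$ is nonincreasing and $\phi(t)\le-At/b'$. The polynomial $P(t)=G(t)-ut/2$ satisfies $P(0)=P'(0)=0$ and

$$
\phi(t/2)-\epsilon\le P(t)\le\phi(t)-\phi(t/2)+\epsilon . \tag{5}
$$

Thus $|P|\le A+\epsilon$ on $[0,b']$. Applying Markov's inequality twice gives

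$$
|P(t)|\le2K^4(A+\epsilon)(t/b')^2\qquad(0\le t\le b').
$$

Set $\nu=1/(6K^4)$, $t_j=\nu b'2^{-j}$ and $J=\lceil\log_2(2/\epsilon)\rceil$. Sum the right inequality of (5) over $t_0,\dots,t_{J-1}$ to obtain

$$
\phi(t_0)-\phi(t_J)\ge-\tfrac83K^4\nu^2(A+\epsilon)-J\epsilon=-\tfrac49\nu(A+\epsilon)-J\epsilon .
$$

We have $\phi(t_0)\le-\nu A$. By the first claim, $|\phi(t_J)|\le(1+|u|)t_J\le\nu(5+22K^2)\epsilon$. Therefore

$$
\tfrac59\nu A\le J\epsilon+\nu(6+22K^2)\epsilon,
$$

and so $A\le CK^4J\epsilon$. ∎

### B.2 From local to global subgradients

**Lemma 6.** *Let $h:\mathbb R\to\mathbb R$ be convex and $\frac32$-Lipschitz, and let $v_0\in\mathbb R$ and $r,A>0$. There is an affine map $S(u)=(1-\kappa)\bar s+\kappa u$, with $0\le\kappa\le1$ and $|\bar s|\le\frac32$, that has the following property. Whenever $|v-v_0|\le r$ and*

$$
h(w)\ge h(v)+u(w-v)-A\quad\text{for all }w\text{ with }|w-v_0|\le2r, \tag{6}
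$$

*we have $|S(u)|\le\frac32$ and $h(w)\ge h(v)+S(u)(w-v)-4A$ for all $w\in\mathbb R$.*

*Proof.* Let $s_\pm$ be the right derivatives of $h$ at $v_0\pm2r$, and let $\lambda=A/r$. Take

$$
\bar s=\frac{s_-+s_+}2,\qquad \kappa=\frac{s_+-s_-}{s_+-s_-+2\lambda}.
$$

Then $S$ maps $[s_--\lambda,s_++\lambda]$ onto $[s_-,s_+]$ and moves each point of that interval by at most $\lambda$.

Taking $w=v_0\pm2r$ in (6) shows that $u\in[s_--\lambda,s_++\lambda]$. For $|w-v_0|\le2r$, replacing $u$ by $S(u)$ in (6) therefore costs at most $3r\lambda=3A$. Since $S(u)\in[s_-,s_+]$, the function $h(w)-S(u)w$ attains its global minimum in $[v_0-2r,v_0+2r]$. The inequality thus extends to all $w$. ∎

The map $S$ does not depend on $v$ or $u$. The next proof relies on this.

### B.3 Proof of Proposition 1

By (4), $|Q|\le2$ on the square. Put $q(v)=2\partial_wQ(v,v)$. Its degree is at most $2n-1$, and $|q|\le4n^2$ by Markov's inequality. Set

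$$
\Lambda=\log(120n^3/\epsilon),\qquad \eta=\min\{\pi,\Lambda/n\},\qquad r_\alpha=\eta|\sin\alpha|+\eta^2 .
$$

Extend $\ell$ to a convex function $\bar\ell$ on $\mathbb R$, with slope $-\frac32$ to the left of $-1$ and $\frac32$ to the right of $1$.

*Step 1: a local inequality.* Let $|\theta-\alpha|\le\eta$, and write $v=\cos\theta$, $\sigma=|\sin\theta|$ and $r=r_\alpha$. Then

$$
|v-\cos\alpha|\le r,\qquad 6r\le6\eta\sigma+12\eta^2 .
$$

Lemma 3 with $\tau=6\eta$ gives $|Q(v,v+t)|\le2e^{12\Lambda}$ for complex $|t|\le6r$. Let $G$ be the Taylor polynomial of $t\mapsto Q(v,v+t)$ at zero, of degree $K=\lceil20\Lambda\rceil$. By Cauchy's estimate, its error on $|t|\le3r$ is at most $2e^{12\Lambda}2^{-K}\le\epsilon$. Also $G(0)=0$ and $2G'(0)=q(v)$.

For each sign, apply Lemma 5 with error $2\epsilon$ to $h(t)=\ell(v\pm t)-\ell(v)$ and $G(\pm t)$, taking $b=\min\{3r,1\mp v\}$. A side of length zero needs no argument. We obtain

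$$
\ell(w)\ge\ell(v)+q(v)(w-v)-C\Lambda^5\epsilon\qquad(|w|\le1,\ |w-v|\le3r).
$$

One of the two lengths is at least $\min\{3r,1\}$, so

$$
|q(v)|\le\tfrac43+44K^2\epsilon/\min\{3r,1\}.
$$

Extending the inequality from an endpoint $\pm1$ to a point $w$ beyond it costs at most $3r(|q(v)|-\frac32)_+$. This is at most $CK^2\epsilon$, since $r\le\pi+\pi^2$. Hence, with $A=C\Lambda^5\epsilon$,

$$
\bar\ell(w)\ge\bar\ell(v)+q(v)(w-v)-A\qquad(w\in\mathbb R,\ |w-v|\le3r).
$$

*Step 2: contraction.* Let $S_\alpha$ be the map constructed in Lemma 6 for $\bar\ell$, center $\cos\alpha$, radius $r_\alpha$ and error $A$. Its coefficients are measurable, even and $2\pi$-periodic in $\alpha$. For $v=\cos\theta$, Step 1 gives

$$
|S_\alpha(q(v))|\le\tfrac32,\qquad\Gamma(v,S_\alpha(q(v)))\le4A\qquad\text{if }|\theta-\alpha|\le\eta. \tag{7}
$$

For every $\alpha$ we have the crude bounds

$$
|S_\alpha(q(v))|\le4n^2,\qquad\Gamma(v,S_\alpha(q(v)))\le2(1+4n^2)\le10n^2 . \tag{8}
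$$

*Step 3: gluing.* We need an even, nonnegative trigonometric polynomial $W$ of degree at most $n$, with integral one over $[-\pi,\pi]$, such that

$$
\int_{\eta<|\theta|\le\pi}W(\theta)\,d\theta\le\frac\epsilon{10n^2}. \tag{9}
$$

If $\eta=\pi$, take $W$ constant. Otherwise $n\eta=\Lambda$, and we normalize the squared window of Dolph (1946),

$$
W_0(\theta)=T_n\Big(\frac{\cos(\theta/2)}{\cos(\eta/2)}\Big)^2 .
$$

This is a polynomial of degree $n$ in $\cos\theta$, and it is at most one for $\eta\le|\theta|\le\pi$. Since $\sec x\ge\cosh x$ on $[0,\pi/2)$, we have $W_0(0)\ge e^\Lambda/4$. The Fourier coefficients of a nonnegative function are bounded by its mean, so the mean of $W_0$ is at least $W_0(0)/(2n+1)$. The normalized tail is therefore at most $12ne^{-\Lambda}$, which is (9).

Define

$$
\tilde q(\cos\theta)=\int_{\theta-\pi}^{\theta+\pi}W(\theta-\alpha)\,S_\alpha(q(\cos\theta))\,d\alpha .
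$$

The convolution of $W$ with an even periodic function is a polynomial of degree at most $n$ in $\cos\theta$. Since each $S_\alpha$ is affine, $\tilde q=p_1q+p_0$ with $p_0,p_1$ of degree at most $n$. So $\tilde q$ has degree at most $3n$.

By (7)–(9) and convexity of $\Gamma$, we have $|\tilde q|\le\frac32+\frac25\epsilon\le2$ and $\Gamma(v,\tilde q(v))\le4A+\epsilon$ on $[-1,1]$. ∎

## C Proof of the Main Theorem

### C.1 Proof of Lemma 2

Fix a learner with expected excess risk at most $\epsilon$ on the class (3). Let $\pi$ be a finitely supported distribution on $[-1,1]^2$, and put

$$
L_\pi(t)=\mathbb E_\pi\ell((1-t)v+tw),\qquad e(t)=L_\pi(t)-\min_{[0,1]}L_\pi .
$$

Let $P=\mathbb E_\pi\,p_{v,w}^{\otimes M}$. Let $P'$ be its image under swapping the two coordinates of every sample.

Let $x$ be uniform on $B$ points. Assign each point an independent type $(v,w)\sim\pi$. In the first instance its conditional distribution is $p_{v,w}$, and in the second it is $p_{w,v}$. The learner's guarantee holds for every assignment, and hence on average.

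As $B\to\infty$, the two risk functions converge to $L_\pi(t)$ and $L_\pi(1-t)$ in expected supremum norm, because $\pi$ has finite support. The output $\hat t$ therefore satisfies

$$
\mathbb E_1e(\hat t)+\mathbb E_2e(1-\hat t)\le2\epsilon+o(1).
$$

Given that no input repeats, the $N$ groups of samples are i.i.d. from $P$ or $P'$, independently of the inputs. So the two averaged laws of the data are at total variation distance

$$
d\le N\,\mathrm{TV}(P,P')+N^2/B .
$$

By convexity, $e(t)+e(1-t)\ge2e(1/2)$. Integrating over the common part of the two laws gives $2e(1/2)(1-d)\le2\epsilon+o(1)$. Since $e(1/2)\le1$, letting $B\to\infty$ yields

$$
\mathbb E_\pi\Big[\ell\Big(\frac{v+w}2\Big)-\ell(v)\Big]\le e(1/2)\le\epsilon+N\,\mathrm{TV}(P,P'). \tag{10}
$$

Let $\Phi$ be the set of statistics that are bounded by $N$ and change sign under the swap. It is finite-dimensional, compact and convex. The statistic $N\operatorname{sign}(P-P')$ belongs to $\Phi$, and its mean under $P$ is $N\,\mathrm{TV}(P,P')$. Writing $Q_\varphi(v,w)$ for the mean of $\varphi$ under $p_{v,w}^{\otimes M}$, we get from (10)

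$$
\sup_\pi\min_{\varphi\in\Phi}\mathbb E_\pi\Big[\ell\Big(\frac{v+w}2\Big)-\ell(v)-Q_\varphi(v,w)\Big]\le\epsilon .
$$

The payoff is affine in both arguments and continuous in $\varphi$. By the minimax theorem, a single $\varphi\in\Phi$ works for every $\pi$. Point masses give the left inequality of (4). The function $Q_\varphi$ is antisymmetric, so exchanging $v$ and $w$ gives the right inequality. ∎

### C.2 Proof of Theorem 2(a)

If $M\ge\epsilon^{-2}$, take $k=\lfloor\sqrt M\rfloor$ and use Lemma 4. Assume $M<\epsilon^{-2}$.

Apply Lemma 2 with independent coordinates, that is, $p_{v,w}(z)=(1+vz^1)(1+wz^2)/4$. Then $Q$ has degree at most $M$ in each variable. For $(\zeta,\zeta')\in\mathcal E_s\times\mathcal E_{s'}$, summing absolute values gives

$$
|Q(\zeta,\zeta')|\le N(\cosh s\,\cosh s')^M\le Ne^{M(s^2+s'^2)/2}.
$$

Write $Q=\sum_{i,j\le M}c_{ij}T_i(v)T_j(w)$. Applying (P2) in each variable, with $s=i/M$ and $s'=j/M$, gives

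$$
|c_{ij}|\le4Ne^{-(i^2+j^2)/(2M)}.
$$

Let

$$
n=\min\Big\{M,\ \Big\lceil\sqrt{2M\log\big(4N(M+1)^2/\epsilon\big)}\,\Big\rceil\Big\}.
$$

Deleting the terms with $\max\{i,j\}>n$ preserves antisymmetry and changes $Q$ by at most $\epsilon$ on the square. The result is a $2\epsilon$-comparison function.

Since $n\le M<\epsilon^{-2}$, Proposition 1 gives $D_{3n}\le C\epsilon\log^5(1/\epsilon)$. The same bound on $M$ gives $3n\le\min\{3M,C\sqrt{M\log(N/\epsilon)}\}$. Neither $n$ nor the constants depend on the label. ∎

### C.3 Proof of Theorem 2(b)

Apply Lemma 2 with the monotone coupling. For $v\le w$, let $p_{v,w}$ put masses $(1+v)/2$, $(w-v)/2$ and $(1-w)/2$ on $(1,1)$, $(-1,1)$ and $(-1,-1)$. Define it for $v>w$ by swapping.

These masses are affine in $(v,w)$. So on the triangle $v\le w$, the function $Q$ equals a polynomial $P$ of *total* degree at most $M$. Antisymmetry gives $P(v,v)=0$, and hence $\partial_1P=-\partial_2P$ on the diagonal. Let $q(v)=2\partial_2P(v,v)$, which has degree at most $M-1$.

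Apply Lemma 5 with $K=M$ on both sides of $v$. On the right use $G(t)=P(v,v+t)$ and $b=1-v$. On the left use $G(t)=-P(v-t,v)$ and $b=1+v$. The values of $2G'(0)$ are $q(v)$ and $-q(v)$, and one of the lengths is at least one. Hence

$$
\Gamma(v,q(v))\le CM^4\epsilon\log(1/\epsilon),\qquad |q(v)|\le\tfrac43+22M^2\epsilon .
$$

If $22M^2\epsilon\le2/3$, then $q$ is admissible in (2). Otherwise the zero polynomial has gap at most $2\le66M^2\epsilon$. ∎

## D Sample Complexity and Sharpness

**Lemma 7.** *If some $\ell_y$ is nonconstant, then $R(N,M)\ge c_\ell/\sqrt N$.*

*Proof.* This is the usual hypercube argument (cf. Agarwal et al., 2012). Fix such a loss $\ell$. A convex function is twice differentiable almost everywhere. So there are $v_0\in(-1,1)$, $s\ne0$ and $\beta>0$ with

$$
0\le\ell(v_0+t)-\ell(v_0)-st\le\beta t^2
$$

for all small $|t|$. Let $d=\lceil\sqrt N\rceil$, $\delta=\frac14\sqrt{d/N}$ and $a=c_0\delta$, where $c_0>0$ is small and depends only on $\ell$.

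For $\omega\in\{\pm1\}^d$, let $x=(i,\xi)$, where $i$ is uniform on $\{1,\dots,d\}$ and $\xi\in\{\pm1\}$ has conditional mean $\omega_i\delta$. With orthonormal vectors $\mathbf e_0,\dots,\mathbf e_d$, take

$$
\psi=\mathbf e_0+\xi\mathbf e_i,\qquad\mathcal F=\Big\{v_0\mathbf e_0+\sum_i\theta_i\mathbf e_i:\ |\theta_i|\le a\Big\}.
$$

Assumption 1 holds because $a\sqrt d\le c_0/2$.

Flipping one $\omega_i$ changes the law of the data by at most $3N\delta^2/d=3/16$ in Kullback–Leibler divergence, and thus by at most $1/2$ in total variation. For uniform $\omega$, every learner therefore has $|\mathbb E\,\omega_i\hat\theta_i|\le a/2$. It follows that

$$
\mathbb EL(\hat f)\ge\ell(v_0)-|s|\delta a/2,\qquad\min L\le\ell(v_0)-|s|\delta a+\beta a^2 .
$$

For small $c_0$, the difference is at least a positive multiple of $\delta^2\ge1/(16\sqrt N)$. ∎

**Proof of Corollary 1.** (a) Theorem 2(a), applied with $2\epsilon$, gives $k\le3M$ with $k^2\le CM\log(N/\epsilon)$ and $D_k\le\epsilon'/2$. Apply Theorem 1 with $30k^2+1$ samples per input and $\lceil C\epsilon^{-2}\rceil$ inputs. If $N\ge\epsilon^{-3}$, take instead $M'=CM$, with $C$ large enough that $k<M'$ and $e^{30k^2/M'}\le N^{1/6}$. The stochastic term is then at most $4N^{-1/3}\le4\epsilon$.

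(b) For the upper bound, use Theorem 1 with $k=\deg(\epsilon/2)$, $M=30k^2+1$ and $N=\lceil(8e/\epsilon)^2\rceil$.

For the lower bound, suppose $R(N,M)\le\epsilon$. Lemma 7 gives $N\ge c_\ell\epsilon^{-2}$. If $N\le\epsilon^{-4}$, Theorem 2(a) gives $\deg(\epsilon')^2\le CM\log(1/\epsilon)$. Otherwise $NM\ge\epsilon^{-4}$, which suffices because $\deg(\epsilon')\le C/\epsilon$ by Lemma 4. ∎

**Proof of Proposition 2.** We first show that $R(\infty,M)\le2E_M(\ell)$. Replace $\ell$ by its best polynomial approximation of degree $M$. Estimate the $j$-th power of the conditional mean by $f(z_1,x)\cdots f(z_j,x)$, and average over inputs.

Fix $f_0\in\mathcal F$ and let $\Delta=\operatorname{diam}\mathcal F$. Then $f(z,x)$ is the inner product of $(1,(f-f_0)/\Delta)$ and $(f_0(z,x),\Delta\psi(z,x))$, both of bounded norm. Each estimate is thus the inner product of a bounded tensor with an average of $N$ bounded i.i.d. tensors. Its expected error, uniformly in $f$, is $O(N^{-1/2})$. Minimizing the estimated risk proves the claim.

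Now let $h=\max\{1,T_M\}$, which is convex on $\mathbb R$ for even $M$. For $0<b<1$, set

$$
\ell_b(v)=\delta_b\,h(v/b),\qquad\delta_b=b/T_M'(1/b).
$$

This loss is $1$-Lipschitz. Since $0\le h-T_M\le2$, we have $E_M(\ell_b)\le\delta_b$, and so $R(\infty,M)\le2\delta_b$.

Suppose that $D_k\le A\delta_b$ for every $b$, where $A=M/5$. Let $q_b$ attain (2) for $\ell_b$, and put $p_b(x)=b\,q_b(bx)/\delta_b$. Then

$$
h(x')\ge h(x)+p_b(x)(x'-x)-A\qquad(|x|,|x'|\le1/b).
$$

Taking $x'=\pm1$ gives $|(1-x^2)p_b(x)|\le2A$ on $[-1,1]$. Since the degrees are at most $k$, a subsequence converges as $b\to0$. Its limit $p$ is a polynomial that satisfies the displayed inequality on all of $\mathbb R$.

Taking $x'=x\pm1$ and letting $x\to\infty$ shows that $p$ has leading term $M2^{M-1}x^{M-1}$. A monic polynomial of degree $M+1$ has maximum modulus at least $2^{-M}$ on $[-1,1]$. Hence $\max_{[-1,1]}|(1-x^2)p|\ge M/2>2A$, a contradiction. So some $b$ has $D_k>M\delta_b/5\ge\frac M{10}R(\infty,M)$. ∎

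## E Dual Degrees of Standard Losses

**Proof of Proposition 3.** If $\ell$ is differentiable and $\mu$-strongly convex, then $\Gamma(v,u)\le(u-\ell'(v))^2/(2\mu)$. The best polynomial approximation of $\ell'$ is bounded by $2$, so

$$
D_k\le E_k(\ell')^2/(2\mu). \tag{11}
$$

If $\ell'$ is $\beta$-Lipschitz, then $\Gamma(v,u)\ge|u-\ell'(v)|t-\beta t^2/2$ for $0\le t\le1-|v|$. Take $t=\min\{|u-\ell'(v)|/\beta,\ 1-|v|\}$. This shows that a polynomial $q$ attaining (2) satisfies

$$
|q(v)-\ell'(v)|\le\max\Big\{\sqrt{2\beta D_k},\ \frac{2D_k}{1-|v|}\Big\}. \tag{12}
$$

*Case 1.* The upper bound is Lemma 4. Let the slopes at the kink $v_0$ be $s_-<s_+$. Comparing with $w=v_0$ gives $q(v_0+t)\ge s_+-D_k/t$ and $q(v_0-t)\le s_-+D_k/t$. By Bernstein's inequality, $s_+-s_-\le2D_k/t+O(kt)$ for small $t>0$. Taking $t$ to be a small multiple of $1/k$ gives $D_k\ge c_\ell/k$.

*Case 2.* The upper bound is Lemma 4. For the lower bound, apply (12) on $[-\frac12,\frac12]$ and use $E_k(|v|)\asymp k^{-1}$.

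*Case 3.* Here $\frac25\le\ell''\le\frac85$ and $\ell'(v)=(2v+3v|v|)/5$. By (P3) and (P4), $E_k(v|v|)\asymp k^{-2}$. By scaling, the same order holds on $[-\frac12,\frac12]$. Apply (11) and (12).

*Case 4.* By (11) and (P4), $\limsup_kD_k^{1/k}\le\rho(\ell)^{-2}$. For $0<a<1$, apply (12) and (P4) on $[-a,a]$. This gives $\limsup_kD_k^{1/k}\ge\rho(\ell(a\,\cdot))^{-2}$, and the right side tends to $\rho(\ell)^{-2}$ as $a\to1$.

Finally, write $R=R(\infty,M)$. For large $M$, Theorems 1 and 2(b) give

$$
R\le D_{M-1}\le CM^4R\log(1/R),
$$

where the right side is read as zero if $R=0$. For each $\delta>0$ we have $R\log(1/R)=O(R^{1-\delta})$. Taking $M$-th roots and then letting $\delta\to0$ shows that the two upper limits agree. ∎
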